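\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}

\title{How Far Can Gaussianity of the Confounder Be Relaxed\\ in Sparse Additive Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rate of spectral deconfounding for sparse additive models rests on a Gaussian hidden confounder. We determine what is possible when the confounder is only sub-Gaussian. We keep Gaussian errors and strong dense confounding, and take $s\ge2$ active components that are bounded together with two derivatives. The dimension $p\ge n$ is polynomial in $n$, and $s$ is at most $n^{1/10}$ up to logarithms. The minimax rate for the components then depends on a confounding-to-noise ratio $\nu$. It is $sn^{-2/5}$ if and only if $\nu$ is at most the golden ratio. Beyond this value it is $sn^{-2/(\nu+1/\nu)^2+o(1)}$. The slowdown already occurs for confounders of variance one with no even moment above that of the standard normal law. The compatibility constant can vanish as soon as $\nu>1$, so there is a range in which the compatibility condition fails and the rate survives. Our upper bound is attained by an estimator that uses the trim transform but is not computationally efficient. Over sub-exponential confounders, no polynomial rate is possible.
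\end{abstract}

\section{Introduction}

We study the recovery of the components of a sparse additive function when a hidden variable acts on the response and on many covariates. Following Scheidegger, Guo and B\"uhlmann \cite{SGB}, we observe $n$ independent copies of $(X,Y)\in\R^p\times\R$ from
\begin{equation}\label{eq:model}
Y=f^0(X)+H^T\psi+e,\qquad X=\Psi^TH+E,\qquad f^0(X)=\beta_0^0+\sum_{j=1}^p f_j^0(X_j).
\end{equation}
The confounder $H\in\R^q$ is not observed. The components $f_j^0$ are centered, and at most $s$ of them are nonzero. The error criterion of \cite{SGB}, which we adopt, is
\[
\ell(\hat f,f^0)=|\hat\beta_0-\beta_0^0|+\sum_{j=1}^p\|\hat f_j-f_j^0\|_{L_2}.
\]
It suits a causal reading of \eqref{eq:model}, in which $f_j^0$ describes the effect of changing $X_j$ alone.

In \cite{SGB}, this error is shown to be $O_P(s^2(\log p/n)^{2/5})$ when $(H,E)$ is Gaussian. Remark~4 there explains that sub-Gaussian tails can replace Gaussianity in one part of the argument, but not in the bound on the population compatibility constant. For a variable that is never measured, such as a batch or a subpopulation, normality is a strong requirement. We therefore ask how far it can be relaxed, by any method.

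\subsection{Motivating Example}

Let $q=1$, $s=2$, $p=n$ and $X_j=3H+E_j$, with independent standard normal errors. Let the components and their first two derivatives be bounded. If $H$ is standard normal, the components can be estimated at the rate $n^{-2/5}$.

Now assume only that $\Var(H)=1$ and $\E[\exp(tH)]\le\exp(t^2/2)$ for all $t$. The covariance matrix of $X$ is unchanged, and $H$ obeys the Gaussian Chernoff bound. Our results show that the best uniform rate drops to $n^{-0.18+o(1)}$. If the loading $3$ is replaced by $1.5$, the compatibility constant can still be zero, yet the best rate is again $n^{-2/5}$.

\subsection{Review of the Gaussian Case}

The method of \cite{SGB} applies the trim transform of \cite{CBM} to the response and to a spline expansion of the covariates, and then runs a group lasso. A bound on the fit becomes a bound on the components through the population compatibility constant
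\[
\tau_0=\inf_{f,\,a\in\R^q}\frac{\E[(f(X)-H^Ta)^2]}{w_0^2+\sum_j\E[f_j(X_j)^2]},
\]
where $f=w_0+\sum_jf_j$ has centered, square-integrable components. Let $A$ be the covariance matrix of the vector with entries $E_j/\Var(X_j)^{1/2}$. Theorem~6 of \cite{SGB}, which builds on the Hermite expansions of \cite{GZ}, gives $\tau_0\ge\lambda_{\min}(A)$ for Gaussian $(H,E)$. A fixed lower bound $\tau$ on $\lambda_{\min}(A)$ therefore affects only the constant in the rate. Without Gaussianity, it turns out to affect the exponent.

\subsection{Additional Related Work}

Spectral deconfounding was developed for linear models in \cite{CBM,GCB} and has recently been applied to boosting \cite{NBS}. Optimal rates for sparse additive models without confounding are given in \cite{RWY,TZ}. Guarantees for individual components usually rest on a compatibility condition or on two-sided bounds for the design density; see \cite{FGL} for a recent minimax analysis of the latter kind. Neither is available in our setting.

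The closest earlier work concerns Gaussian mixtures. The maximal correlation between $W$ and $W+Z$, for independent standard normal $Z$, can equal one under a moment constraint \cite{PW}. It is below one if $W$ satisfies a Poincar\'e inequality \cite[Theorem~1.1]{KO}, which excludes discrete laws. Wang and Wang \cite{WW} proved a log-Sobolev inequality for $W+Z$ when the sub-Gaussian constant of $W$ is below one. Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} showed that it can fail above one, in a study of smoothed Wasserstein distances.

The threshold $\nu=1$ and the use of rare distant atoms thus come from \cite{WW,BJPR}, and our statements about $\tau_0$ are counterparts of their results. The number $\gamma$ defined below also occurs in \cite{BJPR}, in a comparison between the tail and the density of a mixture. These works do not treat regression.

\subsection{Our Contribution and Outline}

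Let $H$ have identity covariance and sub-Gaussian constant $\kappa\ge1$, and let $\lambda_{\min}(A)\ge\tau$. Put
\begin{equation}\label{eq:nu}
\sigma=\sqrt{\frac{1-\tau}{\tau}},\qquad \nu=\kappa\sigma,\qquad
\gamma=\begin{cases}1,&\nu\le1,\\ 4/(\nu+1/\nu)^2,&\nu>1.\end{cases}
\end{equation}
For $\kappa=1$ and $\tau<1/2$, this gives $\gamma=4\tau(1-\tau)$. Assume Gaussian errors, strong factors and bounded smooth components (Assumption~\ref{ass:model}). Let $p\ge n$ be polynomial in $n$, and let $2\le s\le n^{1/10}(\log n)^{-5/2}$. We establish the following three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcl}
\hline
Range of $\nu$ & Range of $\tau$ if $\kappa=1$ & Smallest $\tau_0$ & Minimax rate\\
\hline
$\nu\le1$ & $\tau\ge\frac12$ & positive & $sn^{-2/5}$\\
$1<\nu\le\frac{1+\sqrt5}{2}$ & $\frac{5-\sqrt5}{10}\le\tau<\frac12$ & zero & $sn^{-2/5}$\\
$\nu>\frac{1+\sqrt5}{2}$ & $\tau<\frac{5-\sqrt5}{10}\approx0.276$ & zero & $sn^{-\gamma/2+o(1)}$\\
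\hline
\end{tabular}
\end{center}
To our knowledge, the rates in the last two regimes and the threshold between them are new. The lower bound holds even if $H$ is observed. The upper bound requires no knowledge of $H$, its law, its dimension or the covariance matrix of $E$.

Section~\ref{sec:model} gives the model and the estimator. Section~\ref{sec:theory} states the results, including consequences for the spline setting of \cite{SGB} and for heavier tails. The proofs are in the appendix.

\subsection{Notation and Conventions}

Bold letters denote sample versions, such as $\mathbf X\in\R^{n\times p}$ and $\mathbf f=(f(x_i))_{i\le n}$, and $\E_n$ is the sample mean. The $l$th largest singular value is $\lambda_l(\cdot)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put
\[
\delta_n=(\log p)/n,\qquad L=\lceil\log n\rceil .
\]
Positive constants $c,C$ may change between lines and depend only on the fixed parameters of the model class. The relations $\lesssim$ and $\asymp$ hide such constants, and $n$ is always assumed to exceed one of them.

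\section{Model and Method}\label{sec:model}

Fix $\tau\in(0,1)$, $\kappa\ge1$ and $C_0\ge\max(1,\sigma^{-2})$. Let $\cG$ be the set of $g\in C^2(\R)$ with $|g|,|g'|,|g''|\le1$.

\begin{assumption}\label{ass:model}
\begin{enumerate}
\item $H$, $E$ and $e$ are independent and centered, with $\E[HH^T]=I_q$, $e\sim\mathcal N(0,1)$ and $E\sim\mathcal N(0,\Sigma_E)$. Moreover, $I_p\preceq\Sigma_E\preceq C_0I_p$ and $\Var(X_j)=1/\tau$ for all $j$.
\item $\lambda_q(\Psi)^2\ge p/C_0$ and $\|\psi\|_2\le C_0$.
\item $f^0(x)=\beta+\sum_{j\in T}g_j(x_j)$ with $\beta\in\R$, $|T|=s$ and $g_j\in\cG$.
\item $n\le p\le\exp(\sqrt n)$ and $2\le s\le n^{1/4}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:subg}
$\E[\exp(a^TH)]\le\exp(\kappa^2\|a\|_2^2/2)$ for all $a\in\R^q$.
\end{assumption}

The covariates are standardized, in units chosen so that $A=\tau\Sigma_E$. Thus $\Sigma_E\succeq I_p$ means $\lambda_{\min}(A)\ge\tau$. Assertion (2) is the strong factor condition of \cite[Corollary~9]{SGB}. Since $\|\Psi\|_F^2\le p\sigma^2$, it forces $q\le C_0\sigma^2$. In assertion (3), the centered components are $f_j^0=g_j-\E[g_j(X_j)]$, with $g_j=0$ outside $T$. We write $\mathcal P$ for the class of models satisfying both assumptions.

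Let $d_1\ge\dots\ge d_n$ be the singular values of $\mathbf X$ and put $d_*=d_{\lfloor n/2\rfloor}$. The trim transform $Q\in\R^{n\times n}$ multiplies the $l$th left singular vector by $\min(d_*/d_l,1)$.

Our estimator uses two finite covers of $\cG$ by convex sets. The \emph{coarse} and \emph{fine} sets have the respective forms
\begin{equation}\label{eq:covers}
\Big\{g\in\cG:\sup_{|w|\le L}|(g*\varphi)(w)-g_0(w)|\le n^{-3}\Big\},\qquad
\Big\{g\in\cG:\sup_x\frac{|g(x)-g_0(x)|}{(1+|x|)^4}\le n^{-2/5}\Big\}.
\end{equation}
By Lemma~\ref{lem:entropy}, we can use at most $\exp(CL^3)$ coarse sets and $\exp(Cn^{1/5})$ fine sets. A coarse \emph{cell} is specified by an index set $T$ of size $s$ and one coarse set for each $j\in T$. It consists of all parameters $(\beta,(g_j))$ with $\beta\in\R$, with $g_j$ in the given set for $j\in T$, and with $g_j=0$ otherwise. Fine cells are defined in the same way. For a cell $\cC$, the set $Q\cC=\{Q\mathbf f:f\in\cC\}\subset\R^n$ is convex.

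\begin{algo}[Trimmed testing at two resolutions]\label{alg}
Carry out steps 1 and 2 once for the coarse cells and once for the fine cells.
\begin{enumerate}
\item Let $N$ be the number of cells and $t=4\sqrt{\log N}$. For each ordered pair $(\cC,\cC')$ such that $Q\cC$ and $Q\cC'$ have distance greater than $3t$, let $v$ be the unit vector along the shortest element of the closure of $Q\cC-Q\cC'$.
\item Discard $\cC'$ if $v^TQ\mathbf Y>\sup_{y\in Q\cC'}v^Ty+t$ for one of these pairs.
\item Pick $(\hat\beta,(\hat g_j))$ in the intersection of a surviving coarse cell and a surviving fine cell, using representatives fixed in advance. Take zero if there is no such intersection.
\item Return $\hat\beta_0=\E_n[Y]$ and $\hat f_j=\hat g_j-\E_n[\hat g_j(X_j)]$.
\end{enumerate}
\end{algo}

Estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{Birge}; for tests between convex sets see \cite{GJN}. Algorithm~\ref{alg} involves exponentially many tests. Its purpose is to show which rates are attainable.

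\subsection{Some Intuition}

Let $X_j=W+E_j$, where $W=\sigma H$ is usually of order one but equals a large value $r$ with probability $\pi\approx\exp(-r^2/(2\nu^2))$. Let $g$ be a smooth step between $0$ and $r$. Then $g(X_1)-g(X_2)$ vanishes unless an error carries one covariate across the step, although each term has variance about $\pi$. The step can be placed so that crossings have probability about $1/n$ when
\[
r\approx\sqrt{2\log n}+\sqrt{2\log(n\pi)} .
\]
For $\nu>1$, the solution is $\pi\approx n^{-\gamma}$. The sample then contains many members of the rare group, but cannot tell which covariate is responsible for their response.

For the upper bound, a squared fitting error $u$ implies a squared component error of about $u^\gamma$. The usual $u=n^{-4/5}$ would give only $n^{-4\gamma/5}$. However, the poorly determined part of a component is its Gaussian smoothing $g*\varphi$, which has polylogarithmic entropy. The coarse cells fix this part and leave the rest free. They are convex, so their large diameter costs nothing in a test. This allows us to take $u$ close to $1/n$ for the part where it matters.

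\section{Theory}\label{sec:theory}

For $u\in(0,1)$ and $c>0$, define
\[
\omega_c(u)=\begin{cases}u,&\nu\le1,\\ u^\gamma\exp\big(-c\sqrt{\log(1/u)}\big),&\nu>1.\end{cases}
\]
The next two theorems show that $\omega_c(\delta_n)$ takes the place of the familiar selection cost $\delta_n$.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that every estimator satisfies
\[
\sup_{\mathcal P}\Prob\Big(\ell(\hat f,f^0)\ge cs\big(n^{-2/5}+\omega_C(\delta_n)^{1/2}\big)\Big)\ge\frac12 .
\]
This remains true if $q=1$, $\Sigma_E=I_p$, and the estimator is given $\mathbf H$, $\psi$ and the law of $(H,X)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The second term comes from translates of one infinitely differentiable function, so bounds on further derivatives would not remove it.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:subg}, with probability at least $1-C/n$, Algorithm~\ref{alg} satisfies
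\begin{equation}\label{eq:upper}
\ell(\hat f,f^0)\lesssim s\big(n^{-2/5}+\omega_c(\delta_n)^{1/2}\big)+s^2(\log n)^2\delta_n^{1/2}.
\end{equation}
If $H$ is Gaussian, the term containing $\omega_c$ can be omitted.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Define the minimax rate $R_n$ as the infimum of all $r$ for which some estimator has $\sup_{\mathcal P}\Prob(\ell(\hat f,f^0)>r)\le1/4$.

\begin{corollary}\label{cor:rate}
\begin{enumerate}
\item Let $n\le p\le n^{C_0}$ and $2\le s\le n^{1/10}(\log n)^{-5/2}$. If $\nu\le(1+\sqrt5)/2$, then $R_n\asymp sn^{-2/5}$. Otherwise $\gamma<4/5$ and
\[
sn^{-\gamma/2}e^{-C\sqrt{\log n}}\le R_n\le sn^{-\gamma/2}e^{-c\sqrt{\log n}} .
\]
\item The bound $R_n\lesssim s^2(\log p/n)^{2/5}$ holds throughout the range of Assumption~\ref{ass:model}(4) if and only if $\nu\le(1+\sqrt5)/2$.
\end{enumerate}
\end{corollary}

\subsection{The Compatibility Constant}

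When $\tau_0$ vanishes, it is replaced by a nonlinear inequality for bounded components, in the spirit of weak Poincar\'e inequalities \cite{RW}.

\begin{theorem}\label{thm:comp}
Consider designs satisfying Assumptions~\ref{ass:model}(1) and~\ref{ass:subg}.
\begin{enumerate}
\item If $\nu\le1$, then $\tau_0\ge c$.
\item Let $f$ have at most $s$ nonzero centered components, each bounded by one in absolute value. For all $a\in\R^q$ and $u\in(0,1)$,
\[
\E[(f(X)-H^Ta)^2]\le su\quad\Longrightarrow\quad\sum_j\|f_j\|_{L_2}^2\le Cs\,\omega_c(u).
\]
\item Let $\nu>1$, $q=1$, $\Psi=\sigma\mathbf 1_p^T$ and $\Sigma_E=I_p$. For every sufficiently small $u$ there are a law of $H$ and an $f$ as in (2), with $s=2$, such that $\E[f(X)^2]\le2u$ and $\sum_j\|f_j\|_{L_2}^2\ge2\omega_C(u)$. There is also a single law of $H$ for which $\tau_0=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:comp}.

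\subsection{Implications for the Spline Setting}

We measure smoothness on the scale of $X_j$. Corollary~9 of \cite{SGB} instead assumes that $K$ basis functions approximate each component with error $O(K^{-2})$. The obstruction persists under that assumption, on a smaller range of $\nu$.

\begin{corollary}\label{cor:spline}
Let $s=2$ and $p=n$. Use the cubic B-splines on the quantile scale from \cite[Assumption~9(1)]{SGB}, with $K\asymp\delta_n^{-1/5}$ as in Section~1.4 there. For each $\nu>1$, each of the following holds for a suitable sequence of designs satisfying Assumptions~\ref{ass:model} and~\ref{ass:subg}.
\begin{enumerate}
\item The sample compatibility constant of \cite{SGB} satisfies $\tau_n=O_P(K^{\gamma-1+o(1)})$.
\item There is a family of regression functions satisfying Assumptions 1--4 and 6--8 of \cite{SGB} on which every estimator has worst-case error at least $\delta_n^{3/10+\gamma/5+o(1)}$ with probability at least $1/2$.
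\end{enumerate}
\end{corollary}

The omitted Assumption~5 is Gaussianity. The exponent in (2) is below $2/5$ when $\nu>1+\sqrt2$. Hence Corollary~9 of \cite{SGB} cannot be extended to all sub-Gaussian confounders, whichever estimator is used.

\subsection{Heavier Tails}

Beyond the sub-Gaussian class, even a small confounding-to-noise ratio does not guarantee a polynomial rate.

\begin{corollary}\label{cor:heavy}
Fix any $\tau\in(0,1)$ and keep Assumption~\ref{ass:model}. If Assumption~\ref{ass:subg} is replaced by $q=1$ and $\E[\exp|H|]\le4$, then $R_n\ge s\exp(-C\sqrt{\log n})$. If it is replaced by $q=1$ and $\E|H|^m\le2$ for a fixed $m\ge2$, then $R_n\gtrsim s(\log n)^{-m/4}$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:lower}.

\section{Discussion}

For the model class and the range of $(p,s)$ in Corollary~\ref{cor:rate}(1), Gaussianity of the confounder can be relaxed to sub-Gaussianity without loss in the rate exactly up to the golden ratio. The obstruction is a rare subpopulation that is unusual in many covariates at once. It cannot be seen from the covariance matrix of $X$, and better estimation of $H$ does not remove it. It concerns the attribution of an effect to individual covariates; we do not claim the same slowdown for the sum $f^0$.

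Several questions remain. We do not know whether a polynomial-time method attains the rates, and our bounds need not match for larger $s$. The upper bound uses Gaussian errors. Finally, the slow lower bound does not cover the class in \cite[Assumption~9(2)]{SGB}, where second derivatives are bounded on the quantile scale. That condition depends on the design and rules out a large step inside a gap of the covariate distribution.

\appendix

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

The following representation is used in all proofs. After enlarging the probability space, write $E=E'+Z$ with independent $E'\sim\mathcal N(0,\Sigma_E-I_p)$ and $Z\sim\mathcal N(0,I_p)$. Put $W=\Psi^TH+E'$ and $U=(H,W)$. Then $X=W+Z$, with $Z$ independent of $U$. Since $\kappa\ge1$, Assumption~\ref{ass:subg} gives
\begin{equation}\label{eq:W}
\E[W_j]=0,\qquad \E[W_j^2]=\sigma^2,\qquad\Prob(|W_j|\ge r)\le2e^{-r^2/(2\nu^2)} .
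\end{equation}
For an event $B$ determined by $U$, define
\[
\cE_{j,B}(g)=\E\big[\Var(g(X_j)\mid U)1_{B^c}\big],\qquad \cE_j=\cE_{j,\emptyset}.
\]
The covariates are independent given $U$. For $f=w_0+\sum_jf_j$ with centered components, it follows that
\begin{equation}\label{eq:tensor}
\E[(f(X)-H^Ta)^2]\ge w_0^2+\sum_j\cE_j(f_j).
\end{equation}

\subsection{Assertions (1) and (2)}

Both assertions follow from \eqref{eq:tensor} and the next lemma with $B=\emptyset$. General $B$ is needed in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:onedim}
For every bounded $g$, every event $B$ determined by $U$ and every $u\in(0,1)$,
\[
\Var(g(X_j))\lesssim\omega_c(u)\Big(\frac{\cE_{j,B}(g)}{u}+\|g\|_\infty^2\Big)+\|g\|_\infty^2\Prob(B).
\]
If $\nu\le1$, then $\Var(g(X_j))\lesssim\cE_j(g)$ for every square-integrable $g$.
\end{lemma}

\begin{proof}
We drop the index $j$. By \eqref{eq:W} and H\"older's inequality, $\E|W|\ge\sigma^3/\E[W^4]^{1/2}\ge c$. The positive and negative parts of $W$ both have mean $\E|W|/2$. The Paley--Zygmund inequality and the tail bound therefore give constants $0<c_1<C_1$ such that both intervals $I_\pm=\pm[c_1,C_1]$ have probability at least $c_1$.

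If $\Prob(B)>c_1/2$, the claim is trivial. Otherwise, the measure $P'=\Prob(W\in\cdot\,,B^c)$ gives each of $I_\pm$ mass at least $c_1/2$. Let $m(w)$ and $v(w)$ be the mean and variance of $g(w+Z)$, so that $\cE_B(g)=\int v\,dP'$. Let $m_\pm$ be the average of $m$ over $I_\pm$ with respect to $P'$.

Write $\varphi_w=\varphi(\cdot-w)$. For $b\ge1$ and $d=|w-w'|>0$,
\begin{align}
v(w)+bv(w')&\ge\int\big[(g-m(w))^2+(g-m(w'))^2\big]\min(\varphi_w,b\varphi_{w'})\nonumber\\
&\ge\tfrac12(m(w)-m(w'))^2\,\Phi\Big(\frac{\log b}{d}-\frac d2\Big).\label{eq:overlap}
\end{align}
The last factor is the integral of $\varphi_w$ over $\{\varphi_w\le b\varphi_{w'}\}$. We choose
\[
b(w)=\exp\Big(\frac{|w|(|w|-c_1)_+}{2\nu^2}\Big),\qquad \eta=\frac{1-\nu^{-2}}2,\qquad k(w)=\Phi\Big(\frac{c_1}2-\eta|w|\Big).
\]
Integration of the tail bound gives $\E[b(W)]\le1+C\int_0^\infty re^{-c_1r/(2\nu^2)}dr\le C$.

Take $w'$ in the interval $I_\pm$ that has the sign of $w$. If $|w|>C_1$, then $d\le|w|-c_1$, so the last factor in \eqref{eq:overlap} is at least $k(w)$. If $|w|\le C_1$, it is at least $\Phi(-C_1)$. Averaging over $w'$ and using Jensen's inequality yields
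\[
k(w)(m(w)-m_\pm)^2\lesssim v(w)+b(w)\cE_B(g).
\]
Averaging \eqref{eq:overlap} with $b=1$ over $I_+\times I_-$ yields $(m_+-m_-)^2\lesssim\cE_B(g)$. Together,
\begin{equation}\label{eq:weighted}
\int k\,(m-m_+)^2\,dP'\lesssim\cE_B(g).
\end{equation}
Also,
\begin{equation}\label{eq:split}
\Var(g(X))\le\E[(g(X)-m_+)^2]\le\cE_B(g)+\int(m-m_+)^2dP'+4\|g\|_\infty^2\Prob(B),
\end{equation}
where the last term is absent if $B=\emptyset$. For $\nu\le1$ we have $k\ge1/2$, and both claims follow.

Let $\nu>1$ and $R\ge0$. We have $k(R)\gtrsim\exp(-\eta^2R^2/2+c_1\eta R/4)$. This is clear if $\eta R<c_1/2$, and otherwise follows by integrating $\varphi$ over $[c_1/4-\eta R,\,c_1/2-\eta R]$. Splitting at $|w|=R$ and using \eqref{eq:weighted} gives
\[
\int(m-m_+)^2dP'\lesssim e^{\eta^2R^2/2-c_1\eta R/4}\,\cE_B(g)+e^{-R^2/(2\nu^2)}\|g\|_\infty^2 .
\]
Take $R=R_0+c_1/(8\eta)$ with $R_0=\nu\sqrt{2\gamma\log(1/u)}$. Since $\eta^2\nu^2\gamma=1-\gamma$, the two exponentials are at most $Cu^{\gamma-1}e^{-cR_0}$ and $u^\gamma e^{-cR_0}$. Inserting this into \eqref{eq:split} finishes the proof.
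\end{proof}

\subsection{Assertion (3)}\label{app:examples}

All our examples use the design
\begin{equation}\label{eq:design}
q=1,\qquad\Psi=\sigma\mathbf 1_p^T,\qquad\Sigma_E=I_p,
\end{equation}
which meets the condition on $\Psi$ in Assumption~\ref{ass:model}(2). All $W_j$ then equal the scalar $W=\sigma H$, and we write $\cE=\cE_j$. Conditioning on $W$ shows that
\begin{equation}\label{eq:pairs}
\E\Big[\Big(\sum_i\big(g_i(X_{2i-1})-g_i(X_{2i})\big)\Big)^2\Big]=2\sum_i\cE(g_i).
\end{equation}
Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and lies strictly between these values on $(0,1)$.

\begin{lemma}\label{lem:gap}
Suppose that $W$ has no mass in $(b,r)$, that $\pi=\Prob(W\ge r)\in(0,1/2]$, and that for some $u\in(0,1)$
\[
r-b-1\ge\sqrt{2\log(1/u)}+\sqrt{2(\log(\pi/u))_+}.
\]
Let $x_0=b+\sqrt{2\log(1/u)}$ and $g=\chi(\cdot-x_0)$. Then
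\[
\Prob\big(g(X_1)\ne1_{\{W\ge r\}}\big)\le u,\qquad \Prob(g(X_1)=0)\ge\tfrac14,\qquad\Prob(g(X_1)=1)\ge\tfrac\pi2 .
\]
In particular, $\cE(g)\le u$ and $\Var(g(X_1))\ge\pi/8$.
\end{lemma}

\begin{proof}
The first probability is at most $\Phi(b-x_0)+\pi\Phi(x_0+1-r)$. Each term is at most $u/2$, because $\Phi(-y)\le e^{-y^2/2}/2$ for $y\ge0$. The other two events contain $\{W\le b,Z_1\le0\}$ and $\{W\ge r,Z_1\ge0\}$, respectively. Finally, $\cE(g)\le\E[(g(X_1)-1_{\{W\ge r\}})^2]$ and $\Var(g(X_1))\ge\Prob(g(X_1)=0)\Prob(g(X_1)=1)$.
\end{proof}

We now construct laws with gaps. Take points $r_k$ that exceed a large constant, and weights $\alpha_k>0$ with sum at most one. Give each of $\pm r_k/\sigma$ the probability $\frac14\alpha_k\exp(-r_k^2/(2\nu^2))$. These atoms lie outside $[-1,1]$ and contribute less than one to $\E[H^2]$. We can therefore split the remaining mass equally between two points $\pm a$, with $0<a\le1$, so that $\E[H^2]=1$.

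For integers $m\ge1$ we have $\sup_xx^{2m}e^{-x^2/2}=(2m/e)^m\le(2m-1)!!$. The inequality holds because $\sum_{i\le m}\log(2i-1)\ge\frac12\int_0^{2m}\log x\,dx$ by concavity. Hence, for $m\ge2$,
\[
\E[H^{2m}]\le1+\tfrac12\kappa^{2m}(2m-1)!!\le\kappa^{2m}(2m-1)!! .
\]
Thus $H$ is symmetric, and none of its even moments exceeds that of $\mathcal N(0,\kappa^2)$. Assumption~\ref{ass:subg} follows by expanding the exponential.

Given a small $u$, use a single pair of atoms, with weight one and
\[
r=\sigma+1+\nu\sqrt{2\gamma\log(1/u)},\qquad b=\sigma .
\]
Then $\pi=\frac14e^{-r^2/(2\nu^2)}$ satisfies $8\omega_C(u)\le\pi\le u^\gamma$. For $\nu>1$ we have the identity $1+\sqrt{1-\gamma}=\nu\sqrt\gamma$, so Lemma~\ref{lem:gap} applies. It gives a translate $g$ of $\chi$ with
\begin{equation}\label{eq:hard}
\cE(g)\le u,\qquad\Var(g(X_1))\ge\omega_C(u).
\end{equation}
By \eqref{eq:pairs}, the function $f=g(X_1)-g(X_2)$ proves the first claim.

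For the second claim, take $r_k=r_0\,k!$ and $\alpha_k=2^{-k}$ for $k\ge1$, with $r_0$ large. Define $u_k$ for $k\ge2$ by $r_k-r_{k-1}-1=\nu\sqrt{2\gamma\log(1/u_k)}$. Then $\pi_k=\Prob(W\ge r_k)$ satisfies $\pi_k\le u_k^\gamma$ and $\pi_k=u_k^{\gamma+o(1)}$. Lemma~\ref{lem:gap}, applied to the gap $(r_{k-1},r_k)$, gives $\tau_0\le8u_k/\pi_k\to0$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the design \eqref{eq:design} and a fixed $\psi$. For a fixed law of $H$, the Kullback--Leibler divergence between the laws of $(\mathbf H,\mathbf X,\mathbf Y)$ under $f$ and $f'$ is $n\|f-f'\|_{L_2}^2/2$. We apply Fano's inequality in the following form \cite[Theorem~2.5]{Tsy}. Suppose that $M$ hypotheses have pairwise distances at least $2d$ and pairwise divergences at most $(\log M)/20$, where $M$ is sufficiently large. Then every estimator has error at least $d$ with probability at least $1/2$ under one of them.

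\begin{lemma}\label{lem:fano}
There is $c_0>0$ with the following property. Let $g$ be a translate of $\chi$ and let $t\in(0,1]$ satisfy $t^2\cE(g)\le c_0\delta_n$. Then every estimator has error at least $cst\Var(g(X_1))^{1/2}$, with probability at least $1/2$, for some $f^0$ satisfying Assumption~\ref{ass:model}(3).
\end{lemma}

\begin{proof}
Choose $c_\chi\in(0,1]$ with $c_\chi\chi\in\cG$, and put $s'=\lfloor s/2\rfloor$ and $p'=\lfloor p/2\rfloor$. By the sparse Varshamov--Gilbert bound \cite[Lemma~4.10]{Massart}, there are $M$ subsets $S\subset\{1,\dots,p'\}$ of size $s'$ whose pairwise symmetric differences have size at least $s'/2$, with $\log M\gtrsim s'\log(p'/s')\gtrsim s\log p$. Put
\[
f_S(x)=c_\chi t\sum_{i\in S}\big(g(x_{2i-1})-g(x_{2i})\big).
\]
By \eqref{eq:pairs}, the divergences are at most $nst^2\cE(g)\le c_0s\log p$. The distances in $\ell$ are at least $c_\chi s't\Var(g(X_1))^{1/2}$. Fano's inequality applies when $c_0$ is small.
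\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to obtain the two terms separately. For $\nu>1$, apply Lemma~\ref{lem:fano} to \eqref{eq:hard} with $u=c_0\delta_n$ and $t=1$. For $\nu\le1$, apply it with Gaussian $H$, $g=\chi$ and $t^2=c_0\delta_n$. This gives the term $s\,\omega_C(\delta_n)^{1/2}$.

The other term follows from the usual hypercube construction. Let $H$ be Gaussian. Fix a nonzero $\zeta\in\cG$ with support in $(0,1)$ and integral zero. For an integer $m$ and $\xi\in\{0,1\}^{s'\times m}$, put
\[
g_i^\xi(x)=m^{-2}\sum_{k=1}^m\xi_{ik}\,\zeta(mx-k+1)\in\cG,\qquad f_\xi(x)=\sum_{i=1}^{s'}\big(g_i^\xi(x_{2i-1})-g_i^\xi(x_{2i})\big).
\]
There are $\exp(csm)$ arrays with pairwise Hamming distances at least $s'm/8$ \cite[Lemma~2.9]{Tsy}. By \eqref{eq:pairs}, the divergences are at most $Cnsm^{-4}$. This is small enough for Fano's inequality if $m=\lceil Cn^{1/5}\rceil$ with $C$ large.

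The density of $X_1$ is bounded below on $[0,1]$. If two arrays differ in $n_i\le m$ entries of row $i$, the corresponding centered components thus have distance at least $c(n_im^{-5})^{1/2}\ge cn_im^{-3}$. Summing over $i$ gives a distance in $\ell$ of at least $csm^{-2}\asymp sn^{-2/5}$. \qed

\subsection{Proof of Corollary \ref{cor:spline}}

Take the law and the step $g$ from \eqref{eq:hard}, with $u\le1/K$. Let $F$ be the distribution function of $X_1$. Let $g^*$ be the sum of those B-splines whose support meets $[F(x_0+1),1]$, composed with $F$. The B-splines are nonnegative, sum to one and have supports of length at most $4/(K-3)$. Moreover, $F(x_0+1)-F(x_0)\le u$ by Lemma~\ref{lem:gap}. Hence $0\le g^*\le1$, $g^*=1$ wherever $g=1$, and
\begin{equation}\label{eq:spline}
\Prob(g^*(X_1)\ne g(X_1))\lesssim1/K .
\end{equation}

For (1), take $u=1/K$, so that $\pi=K^{-\gamma+o(1)}$. By its definition and $\|Q\|_{op}\le1$, the constant $\tau_n$ is at most the sample variance of $g^*(X_1)-g^*(X_2)$ divided by that of $g^*(X_1)$. The numerator is $O_P(1/K)$ by \eqref{eq:spline} and Lemma~\ref{lem:gap}. The denominator is at least the product of the sample frequencies of the values $0$ and $1$. Since $n\pi\to\infty$, this product exceeds $c\pi$ with probability tending to one.

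For (2), take $t=K^{-3/2}$ and $u=c_0\delta_nK^3\asymp K^{-2}$. Lemma~\ref{lem:fano} gives the lower bound $ct\,\omega_C(u)^{1/2}=\delta_n^{3/10+\gamma/5+o(1)}$. We check the assumptions of \cite{SGB} for the functions $f_S$. By \eqref{eq:spline}, $\|t(g-g^*)\|_{L_2}\lesssim K^{-2}$. Constants lie in the span of the basis, so Assumption~8 holds. Assumptions 1--3 and 6 are immediate. Assumptions 4 and 7 follow from the boundedness of the B-splines and Lemma~12 of \cite{SGB}, which does not use Gaussianity and needs only $sK^2\sqrt{\log(Kp)/n}\to0$ here. \qed

\subsection{Proof of Corollary \ref{cor:heavy}}

Put $u=c_0\delta_n$ and $r=\sigma+1+2\sqrt{2\log(1/u)}\asymp\sqrt{\log n}$. Give each of $\pm r/\sigma$ the probability $\pi=\frac14e^{-r/\sigma}$ in the first case and $\pi=\frac14(\sigma/r)^m$ in the second. Split the remaining mass between $\pm a$, with $a\le1$ chosen to make the variance one. Then $\E[\exp|H|]\le\exp(1)+1/2$ and $\E|H|^m\le3/2$, respectively. Lemmas~\ref{lem:gap} and~\ref{lem:fano} do not use Assumption~\ref{ass:subg}. With $b=\sigma$ and $t=1$, they give $R_n\gtrsim s\sqrt\pi$. \qed

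\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:rate}}\label{app:upper}

Throughout this appendix, $\mu=L^4\delta_n$. Population expectations refer to a new observation, with any data-dependent function held fixed.

\subsection{Some Lemmas}

\begin{lemma}\label{lem:entropy}
The functions $g*\varphi$ with $\|g\|_\infty\le4$ have an $n^{-3}$-net of size $\exp(CL^3)$ in the supremum norm on $[-L,L]$. The class $\cG$ is covered by $\exp(Cn^{1/5})$ fine sets.
\end{lemma}

\begin{proof}
The $k$th derivative of $g*\varphi$ is at most $4\int|\varphi^{(k)}|\le4\sqrt{k!}$ in absolute value. On each of the $2L$ unit intervals, the Taylor polynomial of degree $CL$ about the midpoint therefore has error at most $n^{-3}/2$. Its coefficients are bounded by $4$. Rounding them to multiples of $n^{-4}$ gives the net.

On a unit interval, $\cG$ has metric entropy at most $C\epsilon^{-1/2}$ in the supremum norm \cite{KT}, and one ball suffices for $\epsilon\ge1$. Use $\epsilon=n^{-2/5}(1+l)^4$ on the two unit intervals at distance $l$ from the origin, and sum over $l\ge0$.
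\end{proof}

\begin{lemma}\label{lem:trim}
With probability at least $1-C/n$, we have $\|Q\mathbf H\psi\|_2\le C$ and
\[
\min_{a\in\R^q}\|y+\mathbf Ha\|_2\le C\|Qy\|_2\quad\text{for all }y\in\R^n .
\]
\end{lemma}

\begin{proof}
For $m\le p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. Apply this to $\mathbf E\Sigma_E^{-1/2}$ and to its first $\lfloor3n/4\rfloor$ rows. We obtain $\lambda_1(\mathbf E)\lesssim\sqrt p\lesssim\lambda_{\lfloor3n/4\rfloor}(\mathbf E)$. The matrix $\mathbf X-\mathbf E$ has bounded rank, so Weyl's inequalities give $d_*\asymp\sqrt p$.

Let $b=\Psi^T(\Psi\Psi^T)^{-1}\psi$. Then $\mathbf H\psi=(\mathbf X-\mathbf E)b$ and $\|b\|_2\lesssim p^{-1/2}$. The first claim follows from $\|Q\mathbf X\|_{op}\le d_*$ and $\|Q\|_{op}\le1$.

Let $z$ be the residual of $y$ after projection onto the columns of $\mathbf H$. We have $Q^{-2}\preceq I_n+\mathbf X\mathbf X^T/d_*^2$ and $\mathbf X^Tz=\mathbf E^Tz$, so $\|Q^{-1}z\|_2\lesssim\|z\|_2$. Hence $\|z\|_2^2=(Q^{-1}z)^TQy\lesssim\|z\|_2\|Qy\|_2$.
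\end{proof}

The next lemma is the main step. Its remainder is of parametric order up to logarithms, although the class is nonparametric. For $\theta(x)=\sum_{j\in T}\theta_j(x_j)$, write $V_\theta=\Var(\theta(X)\mid U)$.

\begin{lemma}\label{lem:empirical}
With probability at least $1-C/n$, the following holds simultaneously for all $|T|\le2s$, $\theta_j\in2\cG$, $a_0\in\R$ and $a\in\R^q$:
\[
\E[\min(V_\theta,1/s)]\lesssim\E_n\big[(a_0+H^Ta+\theta(X))^2\big]+s\mu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} With probability at least $1-C/n$, the sample second moment matrix of $(1,H)$ has smallest eigenvalue at least $1/2$, by Chebyshev's inequality. Since $|\theta|\le4s$, the claim is then trivial unless $\|(a_0,a)\|_2\le10s$, which we assume from now on.

We may also assume that no column of $\mathbf Z$ has $\lceil\log p\rceil$ entries outside $[-L,L]$. This fails with probability at most $p(2ne^{-L^2/2})^{\lceil\log p\rceil}\le1/p$.

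\emph{Step 2: row weights.} Put $m_j=\theta_j*\varphi$ and $v_j=\theta_j^2*\varphi-m_j^2$. Given $U$, the variable $a_0+H^Ta+\theta(X)$ has mean and variance
\[
M=a_0+H^Ta+\sum_jm_j(W_j),\qquad V=V_\theta=\sum_jv_j(W_j).
\]
By Lemma~\ref{lem:entropy}, the parameters $(T,\theta,a_0,a)$ split into $\exp(Cs(\log p+L^3))$ types with the following properties. Within a type, $T$ is fixed, $(a_0,a)$ varies by at most $n^{-2}$, and each $m_j$ and $v_j$ varies by at most $n^{-2}$ on $[-L,L]$. Fix a representative of each type, and denote its mean and variance by $\bar M$ and $\bar V$.

The event $G=\{\|H\|_2\le L,\ \max_{j\in T}|W_j|\le L\}$ has probability at least $1-1/n$. On $G$, both $|M-\bar M|$ and $|V-\bar V|$ are at most $1/n$. Define
\[
\Lambda=1_G\min\big(1,(s\bar V)^{-1/2}\big),\qquad D=\Lambda\,(a_0+H^Ta+\theta(X)).
\]
The weight $\Lambda$ depends only on $U$ and on the type, and
\begin{equation}\label{eq:weights}
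\Lambda^2V\le2/s,\qquad\E[\min(V,1/s)]\le\E[\Lambda^2V]+3/n .
\end{equation}

\emph{Step 3: truncation.} Let $\rho(x)=\min(x^2,1)$ and $\Gamma=\E[\rho(D)]+1/n$. Let $D'$ be a copy of $D$ that is conditionally independent given $U$, and put $S=D-D'$. Given $U$, the variable $S$ is a sum of independent centered terms bounded by $4$, with total variance $2\Lambda^2V\le2$. Therefore $\E[S^4\mid U]\le22\,\E[S^2\mid U]$. The inequality $x^2\le44\rho(x)+x^4/44$ now gives $\Lambda^2V\le44\,\E[\rho(S)\mid U]$. Since $\rho(S)\le2\rho(D)+2\rho(D')$, we obtain
\begin{equation}\label{eq:anti}
\E[\Lambda^2V]\lesssim\Gamma .
\end{equation}
By \eqref{eq:weights}, \eqref{eq:anti} and $\Lambda\le1$, it remains to prove $\Gamma\lesssim\E_n[D^2]+s\mu$.

\emph{Step 4: approximation.} Let $k_0=\lceil\log_2L\rceil$ and $k_1=\lceil\log_2n\rceil$. For $k_0\le k\le k_1$, divide $J=[-2L,2L]$ into intervals of length $2^{-k}$. On each interval, project $\theta_j$ onto the affine functions in $L_2(dx)$ and round the two endpoint values to multiples of $n^{-2}$. Call the result $\theta_j^k$, and set it to zero outside $J$. There are at most $\exp(CL^22^k)$ such functions, and $|\theta_j-\theta_j^k|\lesssim4^{-k}$ on $J$.

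For $|w|\le L$, the density $\varphi(\cdot-w)$ varies by a factor of at most $e^3$ on each interval. On each interval, the projection is also at least as close to $\theta_j$ in $L_2(dx)$ as the constant $m_j(w)$. Allowing for rounding and for the event $|Z_j|>L$, we get on $G$
\begin{equation}\label{eq:stable}
\E\big[(\theta_j-\theta_j^k)(X_j)^2\mid U\big]\lesssim v_j(W_j)+n^{-4}.
\end{equation}
Set $D_{k_0-1}=0$ and
\[
D_k=\Lambda\Big(\bar M+\sum_{j\in T}\big(\theta_j^k(X_j)-\E[\theta_j^k(X_j)\mid U]\big)\Big).
\]
By \eqref{eq:stable} and \eqref{eq:anti}, $\E[(D-D_k)^2]\lesssim\Gamma$. Consequently,
\[
\Gamma_k:=\E[\rho(D_k)]+\E[\rho(D_{k-1})]+1/n\lesssim\Gamma .
\]
If $\max_{j\in T}|Z_j|\le L$, then $|D-D_{k_1}|\lesssim1/n$. By Step 1, this condition fails for at most $2s\lceil\log p\rceil$ observations. Since $\rho$ is bounded and Lipschitz,
\begin{equation}\label{eq:last}
\E|\rho(D)-\rho(D_{k_1})|+\E_n|\rho(D)-\rho(D_{k_1})|\lesssim s\delta_n .
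\end{equation}

\emph{Step 5: chaining.} Let $k>k_0$. Given $U$, the increment $I_k=D_k-D_{k-1}$ is a sum of at most $2s$ independent centered terms bounded by $C4^{-k}$. By \eqref{eq:stable} and \eqref{eq:weights}, its conditional variance is at most
\[
C\min(s16^{-k},1/s)\le C4^{-k}.
\]
This is where the weights remove the dependence on $s$. Bernstein's inequality gives $\Prob(|I_k|>x)\le C\exp(-c2^kx)$ for $x\ge0$.

Put $\xi_k=\rho(D_k)-\rho(D_{k-1})$. Then $|\xi_k|\le|I_k|\,(\rho(D_k)^{1/2}+\rho(D_{k-1})^{1/2})$, and the last factor is at most $2$. Choose $C'$ so that $\Prob(|I_k|>C'L2^{-k})\le n^{-2}$. Splitting according to this event and using the Cauchy--Schwarz inequality, we find for all integers $r\ge2$
\[
\E|\xi_k|^r\le(2C'L2^{-k})^r\,\Gamma_k+2^r\,\E[|I_k|^{2r}]^{1/2}/n\le r!\,b_k^r\,\Gamma_k,\qquad b_k=CL2^{-k}.
\]
The final bound also holds for $k=k_0$, since $0\le\xi_{k_0}\le1$ and $L2^{-k_0}\ge1/2$. Under this moment condition, Bernstein's inequality \cite[Proposition~2.9]{Massart} gives, with probability at least $1-2e^{-y}$,
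\[
|(\E_n-\E)\xi_k|\le2b_k\sqrt{\Gamma_ky/n}+b_ky/n .
\]
As the parameters vary, $(D_k,D_{k-1})$ ranges over at most $\exp(Cs(\log p+L^22^k))$ pairs of functions. Take $y=CsL^22^k\log p$ with $C$ large. A union bound shows that, with probability at least $1-1/n$, all levels and all parameters satisfy
\[
|(\E_n-\E)\xi_k|\lesssim2^{-k/2}L^2\sqrt{\Gamma s\delta_n}+L^3s\delta_n .
\]
Sum over the at most $CL$ levels and use \eqref{eq:last}. This yields $\Gamma\le\E_n[D^2]+C\sqrt{\Gamma s\mu}+Cs\mu$, and hence $\Gamma\le2\E_n[D^2]+Cs\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the events of Lemmas~\ref{lem:trim} and~\ref{lem:empirical}.

\emph{The tests.} Consider either family of cells, and note that $N\ge p\ge n$. The vectors $v$ depend only on $\mathbf X$, so each $v^TQ\mathbf e$ is conditionally centered normal with variance at most one. With probability at least $1-2/n$, all of these at most $N^2$ variables are bounded by $3\sqrt{\log N}$ in absolute value. Since $\|Q\mathbf H\psi\|_2\le C$, we then have $|v^TQ(\mathbf Y-\mathbf f^0)|\le t$ for every test.

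It follows that no cell containing the true parameter is discarded, so step 3 of the algorithm finds an intersection. Let $\cC$ contain the true parameter, and suppose that $Q\cC'$ has distance greater than $3t$ from $Q\cC$. By convexity, $v^T(Q\mathbf f^0-y)>3t$ for all $y\in Q\cC'$, so $\cC'$ is discarded.

Hence there are $f'$ in the true cell and $f''$ in the selected cell with $\|Q(\mathbf f'-\mathbf f'')\|_2\le4t$. Write $f'-f''=a_0+\theta$, where $\theta$ has at most $2s$ components, all in $2\cG$. Lemma~\ref{lem:trim} gives
\begin{equation}\label{eq:witness}
\min_a\E_n\big[(a_0+H^Ta+\theta(X))^2\big]\lesssim(\log N)/n .
\end{equation}
Put $\Delta_j=g_j-\hat g_j$. We use one family of cells for each term of the decomposition
\begin{equation}\label{eq:anova}
\Var(\Delta_j(X_j))=\cE_j(\Delta_j)+\Var\big((\Delta_j*\varphi)(W_j)\big).
\end{equation}

\emph{The fine cells.} Here $(\log N)/n\lesssim s(n^{-4/5}+\delta_n)$. Since $V_\theta\le8s$, we have $V_{\theta/(3s)}\le1/s$. Applying Lemma~\ref{lem:empirical} to $\theta/(3s)$ and using \eqref{eq:witness} gives
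\[
\sum_j\cE_j(\theta_j)=\E[V_\theta]\lesssim sn^{-4/5}+s^3\mu .
\]
By \eqref{eq:covers}, $\|\Delta_j-\theta_j\|_{L_2}\lesssim n^{-2/5}$, and at most $2s$ of these differences are nonzero. Therefore
\begin{equation}\label{eq:fine}
\sum_j\cE_j(\Delta_j)\lesssim sn^{-4/5}+s^3\mu .
\end{equation}

\emph{The coarse cells.} Now let $\theta$ be the function obtained from the coarse cells, for which $(\log N)/n\lesssim s\mu$. Lemma~\ref{lem:empirical} gives $\E[\min(V_\theta,1/s)]\lesssim s\mu$. For $B=\{V_\theta>1/s\}$, this implies
\[
\Prob(B)\lesssim s^2\mu,\qquad\sum_j\cE_{j,B}(\theta_j)\lesssim s\mu .
\]
Lemma~\ref{lem:onedim} with $u=\delta_n$ yields $\sum_j\Var(\theta_j(X_j))\lesssim sL^4\omega_c(\delta_n)+s^3\mu$. By \eqref{eq:covers}, $|(\Delta_j-\theta_j)*\varphi|$ is at most $4n^{-3}$ on $[-L,L]$ and at most $4$ elsewhere. Moreover, $\Prob(|W_j|>L)\le1/n$ and $\Var((\theta_j*\varphi)(W_j))\le\Var(\theta_j(X_j))$. Thus
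\begin{equation}\label{eq:coarse}
\sum_j\Var\big((\Delta_j*\varphi)(W_j)\big)\lesssim sL^4\omega_c(\delta_n)+s^3\mu .
\end{equation}

\emph{Conclusion.} At most $2s$ of the $\Delta_j$ are nonzero. From \eqref{eq:anova}--\eqref{eq:coarse} and the Cauchy--Schwarz inequality,
\[
\sum_j\Var(\Delta_j(X_j))^{1/2}\lesssim sn^{-2/5}+sL^2\omega_c(\delta_n)^{1/2}+s^2L^2\delta_n^{1/2}.
\]
For $\nu\le1$, the last term absorbs the middle one. For $\nu>1$, we have $\log(1/\delta_n)\asymp\log n$, so the factor $L^2$ in the middle term is absorbed by decreasing $c$. If $H$ is Gaussian, the Hermite expansion gives $\Var((g*\varphi)(W_j))\le(1-\tau)\Var(g(X_j))$. Then $\Var(\Delta_j(X_j))\le\cE_j(\Delta_j)/\tau$, and \eqref{eq:fine} alone suffices.

It remains to treat the centering and the intercept. Let $F_j$ and $F_{n,j}$ be the true and empirical distribution functions of $X_j$. The variable $\sup_{g\in\cG}|(\E_n-\E)g(X_j)|$ is at most $\int|F_{n,j}-F_j|$, so its mean is $O(n^{-1/2})$. Changing one observation changes it by at most $2/n$. By the bounded differences inequality and a union bound, it is $O(\delta_n^{1/2})$ for all $j$ with probability at least $1-1/n$. Finally, $Y-\beta_0^0$ is centered with sub-Gaussian norm $O(s)$, so $|\hat\beta_0-\beta_0^0|\lesssim s\delta_n^{1/2}$ with the same probability. The last term of \eqref{eq:upper} covers both contributions. \qed

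\subsection{Proof of Corollary \ref{cor:rate}}

For $\nu>1$, we have $\gamma\ge4/5$ exactly when $\nu+1/\nu\le\sqrt5$, that is, when $\nu\le(1+\sqrt5)/2$.

In (1), the last term of \eqref{eq:upper} is $O(sn^{-2/5})$ and $\delta_n\asymp(\log n)/n$. If $\gamma\ge4/5$, then $\omega_c(\delta_n)\lesssim n^{-4/5}$; at $\gamma=4/5$, the exponential factor in $\omega_c$ absorbs the logarithm. If $\gamma<4/5$, the terms containing $\omega$ dominate in both theorems, which gives the stated bounds.

In (2), if $\gamma\ge4/5$, every term of \eqref{eq:upper} is $O(s^2\delta_n^{2/5})$, because $1/n\le\delta_n\le n^{-1/2}$. If $\gamma<4/5$, the bound fails for $s=2$ and $p=n$ by (1). \qed

\begin{thebibliography}{99}
\small
\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{BJPR} A.~Block, Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.
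\bibitem{CBM} D.~\'Cevid, P.~B\"uhlmann and N.~Meinshausen. Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{FGL} B.~Ferrere, F.~Gamboa and J.-M.~Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\bibitem{GJN} A.~Goldenshluger, A.~Juditsky and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{GCB} Z.~Guo, D.~\'Cevid and P.~B\"uhlmann. Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} 50, 2022.
\bibitem{GZ} Z.~Guo and C.-H.~Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.
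\bibitem{KO} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
\bibitem{KT} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{NBS} A.~Nava, P.~B\"uhlmann and F.~Sigrist. Spectrally deconfounded gradient boosting. arXiv:2607.09371.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dissipation of information in channels with input constraints. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{RWY} G.~Raskutti, M.~Wainwright and B.~Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{RW} M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.
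\bibitem{SGB} C.~Scheidegger, Z.~Guo and P.~B\"uhlmann. Spectral deconfounding for high-dimensional sparse additive models. arXiv:2312.02860.
\bibitem{TZ} Z.~Tan and C.-H.~Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Ann. Statist.} 47, 2019.
\bibitem{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WW} F.-Y.~Wang and J.~Wang. Functional inequalities for convolution probability measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\end{thebibliography}

\end{document}
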